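\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bbR}{\mathbb R}
\newcommand{\bxi}{\boldsymbol \xi}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cR}{\mathcal R}
\newcommand{\aver}[1]{\langle {#1} \rangle}
\newcommand{\wh}{\widehat}

\title{A pointwise proof of the resolution estimate for inverse data matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note revisits the theorem of Engquist, Ren and Yang on the resolution of linear inverse data matching in Sobolev norms. First, we derive their error bound from one pointwise inequality: at each frequency the error is governed by the smaller of two envelopes, and a weighted geometric mean of these envelopes is constant. Second, we show that the bound and the frequency cut-off are optimal, and we determine the exact range of Sobolev indices for which the bound holds.
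\end{abstract}

\section{Introduction}
\label{SEC:Intro}

We consider the recovery of a function $m$ on $\bbR^d$ ($d\ge 1$) from a noisy version $g_\delta$ of the datum $g$ in the linear model
\begin{equation}\label{EQ:Model}
	Am=g.
\end{equation}
In data matching one fits the model to $g_\delta$, and the outcome depends on the metric used for the fit. Engquist, Ren and Yang~\cite{ERY} studied this dependence for the quadratic Wasserstein metric $W_2$, which acts on small perturbations as a weighted Sobolev norm of order $-1$. Their main result~\cite[Theorem 3.1]{ERY} gives the accuracy and the resolution of a band-limited reconstruction when the noise is measured in $\cH^s$. It is the basis of their conclusion that weaker metrics give smoother reconstructions.

Two arguments are in common use for estimates of this kind. The first separates the approximation error from the propagated noise by the triangle inequality, estimates an operator norm for each part, and optimizes the sum over the cut-off. This is the proof in~\cite{ERY}, which follows~\cite{BaRe,EHN}; a recent instance is~\cite[Theorem 2.1]{Tyni}. The second bounds the error once in a strong norm and once in a weak norm, and then applies a stability or interpolation inequality, as in the work of Miller~\cite{Miller} and Natterer~\cite{Natterer}.

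Our aim is to replace these steps with a single inequality between numbers, integrated once. The proof uses no triangle inequality, operator norm, optimization or interpolation inequality. The earlier proofs are themselves short, so the saving is one of steps rather than pages, and the underlying ideas are classical. Truncating an expansion where the noise bound crosses the a priori bound goes back at least to Miller~\cite{Miller}, whose method is the closest precursor of our argument. The minimum of signal and noise is familiar in statistics as the ideal risk of keeping or discarding a coefficient~\cite{DoJo}; see~\cite{Rochet} for inverse problems.

The setting is fixed in Section~\ref{SEC:Setup}, and the error bound is proved in Section~\ref{SUBSEC:Bound}. Section~\ref{SUBSEC:Opt} treats optimality, and Section~\ref{SUBSEC:Hyp} shows that the hypotheses we make explicit cannot be dropped. We close in Section~\ref{SEC:Concl}.

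\section{Background and notation}
\label{SEC:Setup}

We use the unitary Fourier transform, write $\aver{\bxi}:=\sqrt{1+|\bxi|^2}$, and set $\|u\|_{\cH^r}:=\|\aver{\bxi}^r\wh u\|_{L^2}$. We say that $u$ has spectrum in a set if $\wh u$ vanishes almost everywhere outside it. The notation $a\lesssim b$ means $a\le Cb$, and $a\sim b$ means $a\lesssim b\lesssim a$. Implied constants depend only on the indices $\alpha,\beta,s$ and on the constants in the hypotheses.

As in~\cite{ERY}, the operator $A$ is a Fourier multiplier with
\begin{equation}\label{EQ:Symbol}
	|\wh A(\bxi)|\sim\aver{\bxi}^{-\alpha},\qquad \alpha\in\bbR.
\end{equation}
Fix $\beta>0$ and $s\in\bbR$. Given $M,\delta>0$, we call the pair $(m,g_\delta)$ \emph{admissible} if
\begin{equation}\label{EQ:Adm}
	\|m\|_{\cH^\beta}\le M,\qquad \|g_\delta-g\|_{\cH^s}\le\delta,\qquad\mbox{where } g=Am.
\end{equation}
The setting of~\cite{ERY} is the case of equality in both conditions.

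The reconstruction $m_\delta^c$ minimizes the mismatch
\[
	\Phi_{\cH^s}(u):=\frac12\int_{\bbR^d}\aver{\bxi}^{2s}\,|\wh A\,\wh u-\wh{g_\delta}|^2\,d\bxi
\]
among functions $u$ with spectrum in the band $B:=\{|\bxi|<\xi_c\}$. Outside $B$ the integrand does not depend on $u$, and on $B$ it can be made zero. Hence
\begin{equation}\label{EQ:Rc}
	m_\delta^c=R_cg_\delta,\qquad \wh R_c=1/\wh A\ \mbox{ on } B,\qquad \wh R_c=0\ \mbox{ off } B.
\end{equation}
This is the truncated inverse of~\cite{ERY}, whose symbol has size $\aver{\bxi}^\alpha$ on $B$. Finally, we abbreviate
\[
	p:=\alpha+\beta-s,\qquad \theta:=\frac{\alpha-s}{p},\qquad\mbox{so that}\qquad 1-\theta=\frac{\beta}{p}.
\]
When $s\le\alpha$ we have $p>0$ and $0\le\theta<1$.

\section{Resolution analysis by comparison of envelopes}
\label{SEC:Res}

\subsection{The reconstruction error}
\label{SUBSEC:Bound}

\begin{theorem}[{\cite[Theorem 3.1]{ERY}}]\label{THM:Main}
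Let $s\le\alpha$, let $(m,g_\delta)$ be admissible, and choose the cut-off so that
\begin{equation}\label{EQ:Cutoff}
	\aver{\xi_c}^{-1}\sim(\delta/M)^{\frac{1}{\alpha+\beta-s}}.
\end{equation}
Then
\begin{equation}\label{EQ:Error}
	\|m-m_\delta^c\|_{L^2}\lesssim E:=M^{\frac{\alpha-s}{\alpha+\beta-s}}\,\delta^{\frac{\beta}{\alpha+\beta-s}}.
\end{equation}
\end{theorem}

\begin{proof}
Define the signal and noise envelopes $S:=M\aver{\bxi}^{-\beta}$ and $N:=\delta\aver{\bxi}^{\alpha-s}$. Let $h$ equal $\aver{\bxi}^s|\wh g-\wh{g_\delta}|/\delta$ on $B$ and $\aver{\bxi}^\beta|\wh m|/M$ off $B$, so that $\|h\|_{L^2}^2\le2$ by~\eqref{EQ:Adm}. The error $e:=m-m_\delta^c$ satisfies
\[
	|\wh e|=|\wh g-\wh{g_\delta}|/|\wh A|\sim Nh\ \mbox{ on } B,\qquad |\wh e|=|\wh m|=Sh\ \mbox{ off } B.
\]
By~\eqref{EQ:Cutoff}, $N/S\sim(\aver{\bxi}/\aver{\xi_c})^p$, so $N\lesssim S$ on $B$ and $S\lesssim N$ off $B$. Thus, on all of $\bbR^d$,
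\begin{equation}\label{EQ:Pointwise}
	|\wh e|\sim\min(S,N)\,h\le S^\theta N^{1-\theta}h=Eh,
\end{equation}
where the powers of $\aver{\bxi}$ cancel because $\theta\beta=(1-\theta)(\alpha-s)$. Now take $L^2$ norms.
\end{proof}

\paragraph{Interpretation.} Both formulas in the theorem can be read off from~\eqref{EQ:Pointwise}. Keeping a frequency costs $N$ and discarding it costs $S$, and~\eqref{EQ:Cutoff} is the rule that takes the cheaper option. The exponents in~\eqref{EQ:Error} are the only weights for which the geometric mean of the two costs is independent of the frequency. If~\eqref{EQ:Symbol} and~\eqref{EQ:Cutoff} are equalities, then so is every $\sim$ in the proof, and the error is at most $\sqrt2\,E$.

\subsection{Optimality of the bound and of the cut-off}
\label{SUBSEC:Opt}

In~\cite{ERY}, the choice~\eqref{EQ:Cutoff} is shown to be optimal in the sense that it minimizes an upper bound for the error, up to a constant. This follows from the stronger fact that no method has a worst-case error of smaller order than $E$. We prove it by the standard device of two objects that share one datum; compare~\cite{EHN} and~\cite[Section 3]{Tyni}.

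\begin{proposition}\label{PROP:Opt}
Let $s\le\alpha$ and $\delta\le M$, and put $t:=(M/\delta)^{1/p}\ge1$.

(i) For every map $\cR:\cH^s\to L^2$, linear or not, some admissible pair satisfies $\|m-\cR(g_\delta)\|_{L^2}\gtrsim E$.

(ii) For every $\xi_c>0$, some admissible pair satisfies
\[
	\|m-R_cg_\delta\|_{L^2}\gtrsim E\,\max\Big\{\big(t/\aver{\xi_c}\big)^{\beta},\ \big(\aver{\xi_c}/t\big)^{\alpha-s}\Big\}.
\]
\end{proposition}

\begin{proof}
Note that $E=Mt^{-\beta}=\delta t^{\alpha-s}$. For $\tau\ge1$, take $\varphi$ with $\|\varphi\|_{L^2}=1$ and spectrum in $\{\tau/2<\aver{\bxi}<2\tau\}$. Choosing $\wh\varphi$ real and radial makes $\varphi$ real. Then
\[
	\|\varphi\|_{\cH^\beta}\sim\tau^\beta,\qquad \|A\varphi\|_{\cH^s}\sim\tau^{s-\alpha},
\]
so all the pairs below are admissible for a sufficiently small constant $\kappa>0$.

For (i), let $\tau=t$ and take the pairs $(\pm\kappa E\varphi,0)$. The two objects are $2\kappa E$ apart, so one of them is at distance at least $\kappa E$ from $\cR(0)$.

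For (ii), let $\tau=\aver{\xi_c}$. If we place the spectrum of $\varphi$ outside $B$, the object $m=\kappa M\tau^{-\beta}\varphi$ with datum $g_\delta=Am$ has error $\kappa M\tau^{-\beta}=\kappa E(t/\tau)^\beta$. If we place it inside $B$, the object $m=0$ with datum $g_\delta=\kappa\delta\tau^{\alpha-s}A\varphi$ has error $\kappa\delta\tau^{\alpha-s}=\kappa E(\tau/t)^{\alpha-s}$.
\end{proof}

\paragraph{Spatial resolution.} For $s<\alpha$, part (ii) shows that~\eqref{EQ:Cutoff} is necessary, as well as sufficient, for~\eqref{EQ:Error} to hold over all admissible pairs. The resolution of an optimal truncation is therefore $\aver{\xi_c}^{-1}\sim(\delta/M)^{1/(\alpha+\beta-s)}$. At a fixed ratio $\delta/M<1$, this length grows as $s$ decreases, which is the smoothing effect described in~\cite{ERY}.

\subsection{The role of the hypotheses}
\label{SUBSEC:Hyp}

\begin{remark}[The range of $s$]
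The standing assumption in~\cite{ERY} is $s\le\alpha+\beta$. The proof there, however, uses $\|R_c\|_{\cH^s\to L^2}\sim\aver{\xi_c}^{\alpha-s}$, which requires $s\le\alpha$. The theorem itself requires it too. At $s=\alpha+\beta$ the exponents are undefined, and for $\alpha<s<\alpha+\beta$ the bound~\eqref{EQ:Error} is false. To see this, fix $m$ with $\|m\|_{L^2}=1$ and spectrum in the unit ball, let $g_\delta=(1+\eta)Am$ with $\eta\downarrow0$, and take equality in~\eqref{EQ:Adm}. Then $M$ is fixed and $\delta\sim\eta$. For small $\eta$, the rule~\eqref{EQ:Cutoff} gives $\xi_c>1$, so the error is exactly $\eta$. But $E\sim\eta^{\beta/p}=o(\eta)$, since $\beta>p>0$.

The correct rate in this range is $\delta$. Indeed, the first relation in~\eqref{EQ:Pointwise} needs only $p>0$, and now $N\le\delta$, so $\|e\|_{L^2}\lesssim\delta$.
\end{remark}

\begin{remark}[Inexact inverses]
The minimizing property of $m_\delta^c$ forces the exact formula~\eqref{EQ:Rc}, but the argument tolerates an approximate one. Suppose that $\wh R$ vanishes off $B$, and that on $B$
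\[
	|\wh R|\lesssim\aver{\bxi}^\alpha,\qquad |1-\wh R\wh A|\lesssim\big(\aver{\bxi}/\aver{\xi_c}\big)^\beta.
\]
The second condition is the bound $\|\cI-RA\|_{\cH^\beta\to L^2}\lesssim\aver{\xi_c}^{-\beta}$ used in~\cite{ERY}, written in terms of symbols. On $B$, the transform of $m-Rg_\delta$ is $\wh R\,(\wh g-\wh{g_\delta})+(1-\wh R\wh A)\,\wh m$. The first term has modulus $\lesssim Nh$, as before, and the second has $L^2(B)$ norm $\lesssim M\aver{\xi_c}^{-\beta}\sim E$. Hence~\eqref{EQ:Error} holds for $Rg_\delta$ as well. A condition on the size of $\wh R$ alone would not suffice, since $2R_cg_\delta\to2m$ as $\delta\to0$.
\end{remark}

\begin{remark}[Extreme noise levels]
Since $\aver{\xi_c}\ge1$, the rule~\eqref{EQ:Cutoff} presupposes $\delta\lesssim M$. Whenever $\delta\ge M$ we may take $\xi_c=0$. Then $B$ is empty, $S\le N$ everywhere, and~\eqref{EQ:Pointwise} still holds. In the limiting cases $M=0$ and $\delta=0$, the choices $\xi_c=0$ and $\xi_c=\infty$ respectively give zero error.
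\end{remark}

\section{Concluding remarks}
\label{SEC:Concl}

We obtained the resolution estimate of~\cite{ERY}, for every index $s\le\alpha+\beta$ at which it is true, from the fact that the smaller of two positive numbers is at most any weighted geometric mean of them.

Because~\eqref{EQ:Pointwise} describes the error frequency by frequency, other norms need no new argument. For $p>0$ and $s-\alpha\le r\le\beta$, replacing $\theta$ by $(\alpha-s+r)/p\in[0,1]$ leaves a factor $\aver{\bxi}^{-r}$ in the geometric mean. The same cut-off~\eqref{EQ:Cutoff} therefore gives
\[
	\|m-m_\delta^c\|_{\cH^r}\lesssim M^{\frac{\alpha-s+r}{\alpha+\beta-s}}\,\delta^{\frac{\beta-r}{\alpha+\beta-s}}
\]
for all such $r$ at once. Like the original proof, ours relies on $A$ being diagonal in the Fourier domain.

\end{document}
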